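# Attention Heads as Group Tests: Which Tokens Can One Transformer Layer Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

The InfoFlow framework describes attention through a short list of propagation mechanisms and measures a target by its Trees of Comparison. We ask which targets computed by such trees one attention layer can approximate efficiently. We answer this for all min–max trees on scalar tokens, allowing arbitrary positional encodings and attention scores. On a set of inputs whose measure does not shrink with the accuracy $\varepsilon$, every softmax head selects a maximum over fixed positions, selects a minimum over fixed positions, or takes an average of limited capacity. It follows that a fixed architecture needs only $\varepsilon^{-O(1)}$ parameters, with exponent independent of the length $T$, exactly when the target is built from boundedly many such maxima and minima. For the $k$-th largest token we determine the exponent up to absolute constants, for every head count, in terms of cover-free families. In particular, $H$ heads of dimension $n$ retrieve the second largest token with $O(\varepsilon^{-4})$ parameters if $T\le\binom{H}{\lfloor H/2\rfloor}$. With one more token, the exponent is at least $T/(4H(n+1))-1$.

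## 1 Introduction

Attention lets a Transformer pick a few tokens out of a long sequence, and approximation theory asks what a given choice costs. Yu, Jiang, Bao and Li [1] showed that the choice matters. One head finds the largest token cheaply, whereas the $k$-th largest, for fixed $k\ge2$, costs $\varepsilon^{-\Omega(T/n)}$ parameters. Their proof concerns a single head with a monotone, position-independent score. They use it to motivate InfoFlow, whose three mechanisms they do not claim to be exhaustive.

With several heads and positional information, a layer can do more. Suppose each head returns the maximum over its own set of positions. If every two positions are separated in both directions by these sets, some head sees the runner-up without seeing the winner. General scores can also depend on the fine digits of a token and act on many scales at once, so further savings are conceivable. This leads to our question: *which tokens can one layer select efficiently, and with how many heads?*

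We show that non-adaptive group testing gives the answer. There are three contributions. **I**: We classify softmax heads on scalar tokens, assuming only that the scores are measurable (Theorem 1). **II**: We bound the cost of every min–max target from both sides and characterize the efficient ones (Theorem 2, Corollary 1). **III**: We determine the cost of the $k$-th largest token for all head counts, and locate the transition for $k=2$ exactly (Theorem 3, Corollary 2).

## 2 Related Work

The closest results are Theorem 2 of [1] and the head-count theorem of Yu et al. [2]. The latter treats functions of $D$ extrema over fixed sets of positions. It shows that $D$ heads suffice and, under a nondegeneracy assumption, that fewer are costly. Corollary 1 is a converse: among min–max targets, only functions of boundedly many extrema are efficient. From these papers we take the ideas of placing tokens in ordered intervals and of packing digits into one coordinate. Partial softmax sums are treated as messages by Sanford, Hsu and Telgarsky [3].

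Other head separations include computing the minimum and maximum together [4], parity without an output network [5], and sortedness of bits with one head versus two [6]. Dutta, Safran and Valiant [7] approximate order statistics by ReLU networks without attention.

Cover-free families originate with Kautz and Singleton [8], and pooled tests that return extrema are studied as tropical group testing [9]. Using Ramsey's theorem to make a computation order-invariant goes back to Yao [10]. Our entropy estimate is the successive-decoding chain rule for multiple-access channels. Our output network uses the sampling argument of Maurey and Barron [11].

## 3 Preliminaries and Problem Formulation

We use the model of [1] with one layer, $H\ge1$ heads of dimension $n\ge2$, and inputs $x\in[0,1]^T$. Embeddings have norm at most $1$, weights have magnitude at most $1$, and the softmax scale $\beta$ is unrestricted. The output is read at the classification token. After rescaling the values, it has the form

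$$
\mathcal M(x)=\Phi(o_1,\dots,o_H),\qquad
o_i=\frac{\sum_t e^{a_i(t,x_t)}v_i(t,x_t)}{\sum_t e^{a_i(t,x_t)}},\qquad v_i\in[-1,1]^n. \tag{1}
$$

The output network has two layers and a $1$-Lipschitz activation. Hence $\Phi$ has a Lipschitz constant $\Lambda\ge1$, in the maximum norm, that is at most a constant times the parameter count.

Our lower bounds use only (1) and $\Lambda$, with arbitrary Borel functions $a_i,v_i$. Our constructions use the sigmoidal activation $\sigma(u)=\min(1,\max(0,u))$. Their encoder is a two-layer network applied to $(x_t+2t)/(2T+1)$, and its parameters are counted.

A *selection target* is a function

$$F(x)=\max_{e\in\mathcal G}\ \min_{t\in e}x_t,$$

where $\mathcal G$ is a nonempty family of nonempty subsets of $[T]$. These are exactly the values returned by the Trees of Comparison of [1] with singleton leaves and node functions $\pm x$. The target has *rank at most $r$* if all sets in $\mathcal G$ can be taken of size at most $r$. The $k$-th largest token $F_k$ arises from all $k$-subsets.

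Let $f$ be the restriction of $F$ to $\{0,1\}^T$. It is monotone, and

$$F(x)>\tau\iff f\big(\mathbf 1[x_1>\tau],\dots,\mathbf 1[x_T>\tau]\big)=1. \tag{2}$$

The *exponent* $\alpha_F(H,n)$ is the infimum of all $a\ge0$ such that $O(\varepsilon^{-a})$ parameters achieve error $\varepsilon$ in $L^2([0,1]^T)$. As in [1], $T$ is fixed while $\varepsilon\to0$, and constants in estimates involving $\varepsilon$ may depend on $T,H,n,F$. All our lower bounds hold already in $L^1$, hence also for uniform approximation.

## 4 Structural Mechanisms of a Single Attention Layer

**Theorem 1 (Informal).** *Every layer has a set of inputs that realizes all orderings of the tokens, has measure bounded below independently of the scores, and on which each head follows one of the three mechanisms below.*

**Mechanism I: Maximum over fixed positions.** There is a set $R\subseteq[T]$ such that the head concentrates on the largest tokens in $R$.

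**Mechanism II: Minimum over fixed positions.** The same holds with the smallest tokens in $R$.

**Mechanism III: Bounded averaging.** The softmax denominator stays in a narrow range on the logarithmic scale. The head then amounts to $n+1$ sums over the tokens, which the output network can read only to limited precision.

Appendix A.1 contains the formal statement and its proof. Mechanisms I and II are forms of InfoFlow's max-position retrieval, and Mechanism III covers both of its aggregation modes. The sets $R$ do not depend on the input. They are what determines the cost of a target.

## 5 Hidden Positions: A Cost Law for Selection Targets

### 5.1 Tests and Hidden Positions

A *test* is a function $\max_{t\in R}x_t$ or $\min_{t\in R}x_t$ with $R\ne\varnothing$. On Boolean inputs it is an OR or an AND.

**Definition 1.** Position $t$ is *hidden* from a system of tests if, for some $b\in\{0,1\}^T$, flipping $b_t$ changes $f$ but changes no test. We call $b$ a *witness*. Let $\nu_F(H)$ be the least number of hidden positions over all systems of at most $H$ tests.

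### 5.2 Parameter Cost

**Theorem 2.** *Let $F$ be a selection target of rank at most $r$. If $\nu_F(H)=0$, then $\alpha_F(H,n)\le4$. Otherwise, with $\nu=\nu_F(H-1)$,*

$$
\frac{1}{H(n+1)}\max\Big\{\frac{\nu}{r+H},\ \log_2(1+\nu)\Big\}-1\ \le\ \alpha_F(H,n)\ \le\ \frac{2\nu}{n}+4 .
$$

The proof occupies Appendices A.2–A.4. The index $H-1$ appears because a single hidden position already forces one head to average. For bounded rank and a fixed architecture, the theorem determines $1+\alpha_F$ up to a constant factor. The logarithmic bound holds at every rank and gives a complete qualitative answer.

**Corollary 1.** *For a family of selection targets, one for each $T$, the following are equivalent.*

1. *For some fixed $H$ and $n$, the exponents are bounded in $T$.*
2. *For some fixed $D$, each target is a min–max expression in at most $D$ tests.*

For example, $\max_t x_t$ and $\max_j\min(x_{2j-1},x_{2j})$ both have Trees of Comparison with $T$ leaves. The first needs one head. The second has exponent $\Theta(T)$ for every fixed $H$ and $n$. Appendix B proves this claim and the corollary.

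## 6 Head Thresholds for the $k$-th Largest Token

A family of sets is *$r$-cover-free* if no member lies in the union of at most $r$ others. Let $C_r(H)$ be the largest size of such a family of subsets of $[H]$, with $C_r(0)=0$. Define

$$\Gamma=\min_{0\le h\le H}\frac{\big(T-C_{k-1}(H-h)\big)_+}{hn},$$

where $0/0=0$ and a positive number divided by $0$ is $\infty$.

**Theorem 3.** *For $2\le k\le T/2$,*

$$\Gamma/6-1\ \le\ \alpha_{F_k}(H,n)\ \le\ 2\Gamma+4.$$

*If $T\le C_{k-1}(H)$, then $O(\varepsilon^{-4})$ parameters give uniform error $\varepsilon$.*

So one design is optimal up to absolute constants: $H-h$ heads form a group test on as many positions as they can, and $h$ heads carry the digits of the other tokens. The proof is in Appendix A.5. For $H=1$, inequality (4) there recovers the exponent $(T-k+1)/(n+1)-1$ obtained in the proof in [1]. It now holds in $L^1$, with arbitrary scores and positional encodings.

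Sperner's theorem [12] gives $C_1(H)=\binom H{\lfloor H/2\rfloor}$ for $H\ge1$, which makes the case $k=2$ explicit.

**Corollary 2.** *Let $T\ge4$. If $T\le\binom H{\lfloor H/2\rfloor}$, then $\alpha_{F_2}(H,n)\le4$. Otherwise*

$$\frac{T}{4H(n+1)}-1\ \le\ \alpha_{F_2}(H,n)\ \le\ \frac{2T}{Hn}+4 .$$

The threshold is $H=\log_2T+\frac12\log_2\log_2T+O(1)$. One head below it, the exponent is already of the order obtained by packing the whole sequence. With $20$ heads of dimension $64$, the exponent is at most $4$ for $T=184{,}756$ and exceeds $140$ for $T=184{,}757$.

For larger $k$ the required head count is nearly quadratic in $k$. For $r\ge2$ and $H$ large in terms of $r$, it is known that $\log C_r(H)=O(H\log r/r^2)$ [13, 14]. By Theorem 3, an exponent of at most $a$ forces $T\le C_{k-1}(H)+6(a+1)Hn$. For fixed $k\ge3$, $a$ and $n$, and large $T$, it therefore requires

$$H=\Omega(k^2\log T/\log k).$$

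Conversely, $H>ek^2\ln T$ suffices by the standard random construction. Put each point in each of $T$ sets independently with probability $1/k$. The family fails to be $(k-1)$-cover-free with probability at most $T^ke^{-H/(ek)}<1$.

## 7 Discussion and Outlook

For selection targets, the cost of one attention layer is governed by a finite combinatorial problem. A target that retrieves one token can require many heads, because those heads must isolate the token without knowing which positions hold larger ones. It remains open whether the logarithm in Theorem 2 can be replaced by a power of $\nu$ at unbounded rank, and whether a similar classification holds for two layers.

**Limitation.** The results concern one layer and scalar tokens. They are asymptotic in $\varepsilon$, and the Ramsey argument gives constants that deteriorate rapidly with $T$. The constructions use the clipped activation $\sigma$, and their guarantee is in $L^2$ except where uniform error is stated. We make no claim about training.

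## A Formal Statements and Proofs

### A.1 Formal statement and proof of Theorem 1

**Theorem 1 (Formal version).** *For all $T,H,K$ and $\theta>0$ there is $c>0$ with the following property. Let $a_1,\dots,a_H$ be Borel scores and let $\Delta>0$. There are Borel sets $Z_{t,l}\subseteq[0,1]$, for $t\in[T]$ and levels $l\in[K]$, each of measure at least $c$, such that $Z_{s,l}$ lies strictly below $Z_{t,l'}$ whenever $l<l'$. Each head $i$ has one of the following types, where $a_i[t,l]$ stands for every value of $a_i(t,\cdot)$ on $Z_{t,l}$.*

- ***Maximum.*** *There is $R\neq\varnothing$ such that $a_i[t,l']\ge a_i[s,l]+\Delta$ whenever $t\in R$ and either $l'>l$ or $s\notin R$.*
- ***Minimum.*** *The same holds with $l'<l$ in place of $l'>l$.*
- ***Average.*** *There are a position $p$ and a number $\gamma_i$ such that $a_i[p,l]\ge\gamma_i$ and $a_i[t,l]\le\gamma_i+\theta\Delta$ for all $t,l$.*

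**Proof Sketch.** We shrink intervals until all score comparisons between them are constant. Ramsey's theorem then makes these comparisons depend only on the order of the intervals.

*Proof.* Take an integer $M\ge2/\theta$, and put $\delta=\Delta/M$ and $N=(K+3)M$. Divide $[0,1)$ into sufficiently many equal half-open intervals. Initially let $Z_{t,l}$ be the $l$-th interval.

Fix $i,t,s$ and $l\ne l'$. Let $\mu$ be a median of $a_i(t,\cdot)$ on $Z_{t,l'}$, and $\mu'$ a median of $a_i(s,\cdot)+\delta$ on $Z_{s,l}$. If $\mu>\mu'$, keep the points where the first function is at least $\mu$ and those where the second is at most $\mu'$. Otherwise use the opposite weak inequalities. Each set keeps at least half its measure, and the inequality

$$a_i[t,l']>a_i[s,l]+\delta$$

now holds for all pairs of points or for none. Write $(t,l')\succ_i(s,l)$ in the first case. Do this for all $i,t,s,l,l'$. Later shrinking preserves earlier conclusions.

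Color each pair of levels by the truth values of its $2HT^2$ relations. By Ramsey's theorem there are $N+1$ levels, relabeled $0,\dots,N$, on which each relation depends only on $i,t,s$ and the order of the two levels. The number of intervals and of halvings depends only on $T,H,N$, which gives $c$. The $K$ levels in the statement will be $2M,3M,\dots,(K+1)M$.

Fix a head and drop its index. Let

$$R^+=\{t:\ (t,l')\succ(s,l)\text{ for all }s\text{ and all }l'>l\},$$

and define $R^-$ in the same way with $l'<l$.

Suppose $R^+\ne\varnothing$ and $t\in R^+$. Passing through the intermediate levels of $t$ gives $a[t,l']>a[s,l]+(l'-l)\delta$ for $l'>l$. On retained levels this gap is at least $\Delta$. If $s\notin R^+$, there is $u$ with $a[s,l]\le a[u,0]+\delta$ for all $l\ge1$. On retained levels we have $a[t,l']>a[u,0]+2M\delta$, so the gap is again at least $\Delta$. The head has maximum type. By symmetry, it has minimum type if $R^-\ne\varnothing$.

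Suppose both sets are empty. Put $g=\max_u\inf_{Z_{u,1}}a(u,\cdot)$, and let $p$ attain the maximum. Since no $t$ lies in $R^+$, we have $a[t,l]\le g+\delta$ for all $t$ and $l>1$. In particular $g$ is finite. Since $p\notin R^-$, also $a[p,0]\le g+\delta$, so $(p,0)\succ(p,1)$ is false. By order invariance $(p,1)\succ(p,l)$ is false for every $l>1$, which gives $a[p,l]\ge g-\delta$. The head has average type with $\gamma=g-\delta$, because $2\delta\le\theta\Delta$. ∎

### A.2 A lower bound from chains of hidden positions

Fix $F$ and a system of tests. A *chain* assigns bits $c_1,\dots,c_m$, in order, to distinct positions $t_1,\dots,t_m$. A maximum test is *saturated* once one of its positions has been assigned $1$. A minimum test is saturated once one has been assigned $0$. Step $q$ is *productive* if

- (i) $t_q$ has a witness $b$ with $b_{t_p}=c_p$ for all $p<q$, and
- (ii) step $q$ saturates no new test, or $q=m$.

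**Proposition 1.** *Let $\alpha=\alpha_F(H,n)<\infty$. There are $h\in\{0,\dots,H\}$ and a system of $H-h$ tests for which every chain has at most $h(n+1)(\alpha+1)$ productive steps.*

**Proof Sketch.** At a productive step, the input can be completed so that the target equals the new token and no selecting head sees a productive token. The averaging heads must then reveal the new token. Each such step adds about $\log(1/\varepsilon)$ to the entropy of their partial sums.

*Proof.* Take a model (1) with $L^1$ error at most $\varepsilon\le1/(2T)$. Fix $\theta>0$ and put $\eta=\varepsilon/\Lambda$. Apply Theorem 1 with $\Delta=\log(1/\eta)$ and $K=4T+2$. Let $h$ heads have average type. The sets $R$ of the other heads form a system of $H-h$ tests. Below, $C$ denotes constants that depend only on $T,H,n,\theta$.

**Inputs to be considered.** Fix a chain. Give step $q$ the level $l_q=2q$ if $c_q=0$, and $l_q=K+1-2q$ if $c_q=1$. Draw independent $z_q$ uniformly from $Z_{t_q,l_q}$.

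For a productive step $q$ with witness $b$, define an input $X^q$ as follows. Position $t_p$ holds $z_p$ for $p\le q$. Every other position $s$ holds a fresh uniform draw from $Z_{s,l_q+1}$ if $b_s=1$, and from $Z_{s,l_q-1}$ if $b_s=0$.

For $p<q$, the level of $t_p$ is below the levels of all positions outside $\{t_1,\dots,t_p\}$ if $c_p=0$, and above them if $c_p=1$. Thus a position $s\ne t_q$ holds a value above $z_q$ exactly when $b_s=1$. By (2), $F(X^q)=z_q$. The density of $X^q$ is at most $c^{-T}$, so

$$\mathbb E|\mathcal M(X^q)-z_q|\le C\varepsilon .$$

Let $W$ consist of all fresh draws and the $z_p$ of unproductive steps. It is independent of the productive $z_p$.

**Selecting heads.** Consider a head of maximum type with set $R$. Call the positions of $R$ at the highest level in $X^q$ its *leaders*. The head's output is within $2T\eta$ of the softmax average over its leaders.

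No productive $t_p$ with $p\le q$ is a leader. To see this, let $t_p\in R$. The witness of step $p$ has a $1$ at some $s\in R\setminus\{t_p\}$, since flipping $t_p$ does not change the test. There are three cases.

- If $p=q$, then $s$ has a higher level than $t_p$.
- If $p<q$ and $c_p=0$, then $s$ is either an earlier position assigned $1$ or lies outside $\{t_1,\dots,t_p\}$. In both cases its level is higher.
- If $p<q$ and $c_p=1$, then (ii) gives an earlier position of $R$ assigned $1$, and its level is higher.

So the output is within $2T\eta$ of a function of $W$. Heads of minimum type are symmetric.

**Averaging heads.** For productive $p$, let $U_p\in\mathbb Z^{h(n+1)}$ list the vectors

$$\Big\lfloor \eta^{-1}e^{a_i(t_p,z_p)-\gamma_i}\big(1,\ v_i(t_p,z_p)\big)\Big\rfloor$$

over the averaging heads $i$. Put $U_p=0$ for unproductive $p$, and let $\Sigma_q=\sum_{p\le q}U_p$.

Multiply the numerator and denominator of head $i$ by $e^{-\gamma_i}$. The denominator is then at least $1$, and $(\Sigma_q,W)$ determines both to within $T\eta\le1/2$. It therefore determines their ratio to within $4T\eta$. Applying $\Phi$ to all the approximate outputs gives a function $\hat z_q$ of $(\Sigma_q,W)$ with

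$$\mathbb E|\hat z_q-z_q|\le C\varepsilon .$$

**Counting information.** The differential entropy of $z_q$ is at least $\log c$. Given $(\Sigma_q,W)$ it is at most $\log(2eC\varepsilon)$, because the Laplace law maximizes entropy for a given mean absolute value. Write $\operatorname{Ent}$ for Shannon entropy. By independence, for each productive $q$,

$$\operatorname{Ent}(\Sigma_q)-\operatorname{Ent}(\Sigma_{q-1})=I(z_q;\Sigma_q)=I(z_q;\Sigma_q,W)\ge\log(1/\varepsilon)-C .$$

Each coordinate of $\Sigma_m$ takes at most $C\eta^{-(1+\theta)}$ values. If $m_*$ steps are productive, summing gives

$$m_*\log(1/\varepsilon)\le(1+\theta)\,h(n+1)\log(\Lambda/\varepsilon)+C. \tag{3}$$

Now take models with $\Lambda=O(\varepsilon^{-\alpha-\theta})$ and let $\varepsilon\to0$. There are finitely many choices of $h$ and the tests, so one choice recurs along a sequence. For it, (3) gives $m_*\le(1+\theta)h(n+1)(\alpha+\theta+1)$ for every chain. Let $\theta\to0$ and use finiteness again. ∎

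### A.3 A construction from tests

**Proposition 2.** *Suppose a system of at most $H-h$ tests has the set $V$ of hidden positions, with $V=\varnothing$ if $h=0$. Put $\rho=|V|/(hn)$. Then $O(\varepsilon^{-2\rho-4})$ parameters give $L^2$ error $\varepsilon$. If $V=\varnothing$ and all tests are maxima, the error bound is uniform.*

Taking $h=H$ shows that $\alpha_F(H,n)$ is always finite.

**Proof Sketch.** The tests and the hidden tokens determine $F$. Sharp heads compute the tests, uniform heads carry the hidden tokens, and a Fourier expansion yields a two-layer output network.

*Proof.* **Decoding.** If $t\notin V$ and changing $x_t$ alone changes no test value, then it does not change $F$. This follows by applying Definition 1 at each threshold in (2).

Let $p_i$ be a position attaining test $i$, and write $p=(p_i)_i$. Let $u=(u_1,\dots,u_J)$ list the test values and the tokens in $V$. Keep the tokens in $V$ and at the $p_i$ fixed. One at a time, lower each other token to the largest value of a minimum test containing it, or to $0$ if there is none. No test value changes. Hence $F(x)=G_p(u)$, where $G_p$ is a min–max expression in $u$ and $0$ that depends only on $p$.

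If all tests are maxima, instead raise each token outside $V$ to the smallest value of a test containing it. A token outside $V$ and outside every test does not affect $F$. In this case the expression does not depend on $p$.

**Attention.** Let $B$ be a large integer. Each head has its own block of $n$ embedding coordinates, and its key and value matrices project onto that block. The output projection is the identity. All coordinates below are divided by $\sqrt{Hn}$ to meet the norm constraint.

For a maximum test on $R$, token $t$ writes $(1+x_t)/2$ in the first coordinate of the block if $t\in R$, and $0$ otherwise. For a minimum test, use $(2-x_t)/2$ in place of $(1+x_t)/2$. The second coordinate is $t/T$. Choose the constant query and $\beta$ so that the score is $B^3$ times the first coordinate.

A softmax mean at this scale is within $B^{-3}\log T$ of the maximum. So the head gives the test value to within $O(1/B)$ on every input. If no two tokens are within $B^{-2}$ of each other, it also gives $p_i/T$ to within $O(1/B)$.

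The $h$ averaging heads have query zero. Put $q=\lceil\rho\rceil$. Assign each $t\in V$ its own pair consisting of one of their $hn$ coordinates and a slot $j\in[q]$. The token writes $\lfloor Bx_t\rfloor(8B)^{-j}$ in that coordinate. If $Y$ is the sum of that coordinate over all tokens, then

$$2\pi(8B)^{j-1}Y\equiv\tfrac\pi4x_t+O(1/B)\pmod{2\pi}.$$

Replace each jump of the floor function by a ramp of width $B^{-3}$. The inputs that meet a ramp, or have two tokens within $B^{-2}$, form an exceptional set of measure $O(B^{-2})$.

We obtain affine functions $\xi_j,\zeta_i$ of the state after attention, with gradients $O(B^{\max(q-1,0)})$. Outside the exceptional set,

$$\xi_j\equiv\tfrac\pi4u_j+O(1/B)\pmod{2\pi},\qquad \zeta_i=2\pi p_i/T+O(1/B).$$

**Fourier approximation.** Let $|\xi_j|$ denote the distance to $2\pi\mathbb Z$, and put $\chi(\zeta)=|T^{-1}\sum_{s=0}^{T-1}e^{\mathrm is\zeta}|^2$. Define

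$$\Psi(\xi,\zeta)=\frac4\pi\sum_pG_p(|\xi_1|,\dots,|\xi_J|)\prod_i\chi(\zeta_i-2\pi p_i/T).$$

This function is bounded and Lipschitz, and it equals $F+O(1/B)$ outside the exceptional set. If $V=\varnothing$ and all tests are maxima, omit the sum and the factors $\chi$. The estimate then holds on every input.

For a min–max expression $G$, let $g$ be the multilinear polynomial of its Boolean restriction. Then

$$G(|\xi_1|,\dots,|\xi_J|)=\int_0^\pi g\big(\mathbf 1[|\xi_1|>\tau],\dots,\mathbf 1[|\xi_J|>\tau]\big)\,d\tau .$$

Its Fourier coefficient at $\omega$ is therefore $O(\prod_j\max(1,|\omega_j|)^{-1})$. Let $\tilde O$ hide powers of $\log B$. The Fejér mean of $\Psi$ of degree $B$ in $\xi$ has uniform error $\tilde O(1/B)$. It is a sum of shifted cosines whose coefficients have total magnitude $\tilde O(1)$.

Sample $\tilde O(B^2)$ of these cosines with probabilities proportional to the magnitudes of their coefficients. Apply Hoeffding's inequality and a union bound on a grid of mesh $B^{-3}$ in the torus. Both sums are $\tilde O(B)$-Lipschitz, so some sample has uniform error $\tilde O(1/B)$. Its coefficients still have total magnitude $\tilde O(1)$.

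**Parameter count.** A continuous piecewise linear function of $y\in[0,1]$ is a constant plus a sum $\sum_j d_j\sigma(y-\tau_j)$. By repeating units, the sum is realized with weights at most $1$ by $\sum_j\lceil|d_j|\rceil$ units. The encoder has $O(B)$ ramps of slope $O(B^2)$, so it costs $O(B^3)$.

Put $L=B^{\max(q,1)}\le B^{\rho+1}$. Each sampled cosine is a function of one affine form of the bounded state, with frequency $O(L)$. Normalize that form to $[0,1]$ and interpolate at $O(L\sqrt B)$ equally spaced knots. The error is $O(1/B)$, and $\sum_j|d_j|=O(L^2)$ before multiplying by the cosine's coefficient. The output network therefore costs $\tilde O(B^{5/2}L+L^2)$.

The network is bounded on all inputs, so the exceptional set contributes $O(1/B)$ to the $L^2$ error. The total error is $\tilde O(1/B)$ and the total cost is $\tilde O(B^{2\rho+7/2})$. Take $B=\tilde O(1/\varepsilon)$. ∎

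### A.4 Proof of Theorem 2

The upper bounds are Proposition 2 with $h=0$ and $h=1$.

Suppose $\nu_F(H)>0$. Take $h$ and the tests from Proposition 1, and let $V\ne\varnothing$ be their hidden positions. A chain consisting of one hidden position is productive. Hence $h\ge1$ and $|V|\ge\nu_F(H-1)$.

Each test becomes saturated at most once, so at most $H-h$ steps of any chain violate (ii). A chain whose steps all satisfy (i) therefore has length at most

$$h(n+1)(\alpha+1)+H-h\le H(n+1)(\alpha+1).$$

It remains to construct two such chains.

**A chain of length at least $\log_2(1+|V|)$.** Fix a witness for each position of $V$. Choose any remaining position $t$. Assign it a bit on which at least half of the other remaining witnesses agree at $t$, and discard the positions whose witnesses disagree. If $v$ positions remained before the step, at least $(v-1)/2$ remain after it. The process therefore lasts at least $\log_2(1+|V|)$ steps, all satisfying (i).

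**A chain of length at least $|V|/(r+H)$.** For $t\in V$, take a witness with $b_t=0$. Some $e\in\mathcal G$ contains $t$ and has ones at its other positions. Keep these at most $r-1$ ones, and keep one $1$ in each maximum test containing $t$. Set all other bits to $0$. By monotonicity the result is still a witness. Its support $S$ has size at most $r-1+H$.

Order $V$ at random, and keep $t$ if it precedes every element of its own $S\cap V$. This has probability at least $1/(r+H)$, so some order keeps at least $|V|/(r+H)$ positions. Assign $0$ to the kept positions in that order. Every step satisfies (i). ∎

### A.5 Proof of Theorem 3

Write $C=C_{k-1}$. Flipping a bit changes $f$ exactly when $k-1$ of the other bits equal $1$.

**Upper bound.** Give $\min\{T,C(H-h)\}$ positions distinct sets $S_t$ from a $(k-1)$-cover-free family on $[H-h]$. Let maximum test $i$ contain the positions with $i\in S_t$, and discard empty tests. None of these positions is hidden, since $k-1$ other positions cannot meet all of its tests. Apply Proposition 2 and minimize over $h$. The case $h=0$ gives the uniform statement.

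**Lower bound.** Take $h$ and the tests from Proposition 1. Let $H^+$ of them be maxima and $H^-$ be minima. Begin a chain by assigning $0$ to at most $H^-$ positions, so that every minimum test is saturated.

For each remaining position $t$, let $S_t$ be the set of maximum tests containing it. Continue the chain as long as at least $k$ positions remain and some remaining $S_t$ is covered by the sets of at most $k-1$ other remaining positions. Enlarge the cover to exactly $k-1$ other remaining positions, and assign $0$ to $t$. The indicator of the enlarged cover is a witness consistent with the chain. No new test is saturated, so the step is productive.

At the end, either at most $k-1$ positions remain or their sets form a cover-free family. The number of productive steps is thus at least $T-H^--\max\{C(H^+),k-1\}$. Adding singletons on new points shows that $C(H^+)+H^-\le C(H-h)$. Hence, for some $h\in\{0,\dots,H\}$,

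$$h(n+1)(\alpha+1)\ \ge\ \min\big\{T-C(H-h),\ \ T-(H-h)-k+1\big\}. \tag{4}$$

If $T\le4H$, then $\Gamma\le T/(Hn)\le2$ and the lower bound is trivial. Otherwise the second term in (4) is at least $T/4$, so

$$h(n+1)(\alpha+1)\ge\tfrac14\big(T-C(H-h)\big)_+ .$$

If $h=0$, this gives $\Gamma=0$. If $h\ge1$, it gives $\alpha+1\ge\frac{n}{4(n+1)}\Gamma\ge\Gamma/6$. ∎

## B Derivation of the Consequences

### B.1 Derivation of Corollary 1

If (2) holds, the $D$ tests leave no hidden position. Theorem 2 then gives exponent at most $4$ with $H=D$.

If (1) holds, Theorem 2 gives at most $H$ tests with a bounded number of hidden positions. Add a singleton test for each of these. We obtain a bounded number $Q$ of tests with no hidden position.

Group the positions into at most $2^Q$ classes according to the tests that contain them. On a class of size at least $3$, any two nonconstant assignments are joined by single flips through nonconstant assignments. These flips change no test, so they do not change $f$. Thus $f$ depends on the class only through its OR and its AND, and does so monotonically. For smaller classes, use one singleton test per position.

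Hence $f$ is a monotone formula in at most $2^{Q+1}$ tests. By (2), the same formula represents $F$. ∎

**The paired target.** Let $T$ be even and $F=\max_j\min(x_{2j-1},x_{2j})$. Given at most $H$ tests, process them in turn. Whenever a test contains an unassigned odd position, assign that position the bit that saturates the test.

At least $T/2-H$ odd positions stay unassigned, and every test containing one of them is saturated. Each such position is hidden: set its partner to $1$ and all other unassigned bits to $0$. So $\nu_F(H)\ge T/2-H$. Theorem 2 with $r=2$ gives exponent $\Theta(T)$ for fixed $H$ and $n$.

### B.2 Derivation of Corollary 2

The upper bounds follow from Theorem 3 with $h=0$ and $h=H$. The lower bound is trivial if $T\le4H$.

Otherwise, let $T>C_1(H)$. Then (4) forces $h\ge1$. Sperner's formula gives $C_1(H-h)\le C_1(H-1)\le\frac23C_1(H)$. The right side of (4) is therefore at least $T/4$, and $h\le H$ completes the proof. ∎

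For the numerical example, take $H=20$, $n=64$ and $T=184{,}757$. The right side of (4) is at least $92{,}379$ for $1\le h\le9$, and at least $184{,}505$ for $10\le h\le20$. In both ranges, dividing by $65h$ gives $\alpha+1>141$.
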